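# The Price of Comparisons in Ranking with Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation rate-distortion gives a lower bound on the number of pairwise comparisons needed to rank $n$ items approximately. We decide whether this bound is attained to within $o(n)$ comparisons, for the Kendall $\tau$-metric with distortion $n\ll D\ll n^2$ and for the Chebyshev metric with $\lg n\ll D\ll n$. Among the four cases of average and worst-case distortion in these metrics, it is attained only for average Chebyshev distortion. For worst-case Chebyshev distortion, the optimal expected number of comparisons exceeds it by $n+o(n)$. For average Kendall distortion, the excess is asymptotically between $0.164n$ and $0.301n$. For worst-case Kendall distortion, a deterministic algorithm with a fixed budget needs an excess of at least $0.396n$. All averages are over uniformly random rankings.

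## I. Introduction

An algorithm that makes $Q$ comparisons has at most $2^Q$ outputs. If its output is always, or on average, close to the true ranking, these outputs form a lossy source code for permutations. Hence $Q\ge\lg M(D)$, where $M(D)$ is the least size of a code with distortion $D$. This observation motivated Farnoud, Schwartz, and Bruck [5] to estimate $M(D)$ in the Kendall $\tau$-metric and the Chebyshev metric. An encoder, however, may ask any question about the permutation, while an algorithm may only compare two items. We ask how much this restriction costs.

Earlier work answers the question up to a linear term. Giesen, Schuberth, and Stojaković [9] determined the number of comparisons for Spearman's footrule up to a constant factor. Wang, Mazumdar, and Wornell [17] showed that rate-distortion gives the correct coefficient of $n\lg n$. They used the multiple-selection algorithm of Kaligosi, Mehlhorn, Munro, and Sanders [12], whose expected cost is within $O(n)$ of the information bound; see also [3]. An error of $O(n)$ comparisons corresponds to a constant factor in the distortion. It is as large as the gaps between the bounds studied in [5].

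In this work we study the linear term. Call $(Q-\lg M(D))/n$ the *price*, where $Q$ is the least budget with which a deterministic algorithm achieves distortion $D$. Our results, up to $o(1)$, are as follows.

| Metric and range | Distortion | $\frac1n\lg M(D)$ | Price |
|---|---|---|---|
| Chebyshev, $\lg n\ll D\ll n$ | average | $\lg\frac{n}{2D}$ | $0$ |
| Chebyshev, $1\ll D\ll n$ | worst-case | $\lg\frac{n}{2D}$ | $\ge1$; exactly $1$ if comparisons are counted on average |
| Kendall, $n\ll D\ll n^2$ | average | $\lg\frac{n^2}{e^2D}$ | between $0.164$ and $0.301$ |
| Kendall, $n\ll D\ll n^2$ | worst-case | $\lg\frac{n^2}{e^2D}$ | $\ge0.396$ |

Thus average and worst-case distortion, which have the same rate-distortion function, have different comparison complexities in both metrics. We do not determine the Kendall prices exactly, nor the Chebyshev worst-case price for a fixed budget. For average Kendall distortion, our algorithm has distortion within $10\%$ of the optimum, and no algorithm that only compares items to $o(n)$ pivots is asymptotically better.

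The main lower bounds come from two inequalities on the number of linear extensions of a poset, Theorem 9 and Lemma 12. General estimates such as that of Kahn and Kim [11] lose a factor exponential in $n$, so they cannot identify the linear term. The upper bounds rest on a search procedure that avoids the rounding loss of binary search.

Section II fixes notation. Section III gives the algorithms, which serve both metrics. Sections IV and V treat the Kendall $\tau$-metric and the Chebyshev metric.

## II. Preliminaries and Definitions

A ranking is a permutation $\pi$ of $[n]=\{1,\dots,n\}$, where $\pi(i)$ is the rank of item $i$. The distance $d_K(\pi,\sigma)$ counts the pairs of items that $\pi$ and $\sigma$ order differently, and $d_C(\pi,\sigma)=\max_i|\pi(i)-\sigma(i)|$. We write $\operatorname{inv}(\pi)=d_K(\pi,\mathrm{Id})$, $\lg=\log_2$, and $f\ll g$ for $f=o(g)$. The distortion $D=D(n)$ is an integer. It is *medium* if $n\ll D\ll n^2$ for $d_K$, or $1\ll D\ll n$ for $d_C$.

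As in [5], $\bar M(D)$ and $\hat M(D)$ are the least sizes of codes with average and worst-case distortion at most $D$. Subscripts indicate the metric.

An algorithm is a binary comparison tree with a ranking at each leaf. We assume that it skips comparisons whose answers are implied, so its depth is less than $n^2$. We consider three costs:

- $\bar Q(D)$ is the least depth of an algorithm with average distortion at most $D$.
- $\hat Q(D)$ is the least depth of an algorithm with worst-case distortion at most $D$.
- $Q^*(D)$ is the least average number of comparisons of an algorithm with worst-case distortion at most $D$.

Clearly $\bar Q\ge\lg\bar M$ and $\hat Q\ge Q^*$. The next lemma is a routine consequence of the bounds in [5], and serves as our benchmark.

**Lemma 1.** *For medium $D$ and $M\in\{\bar M,\hat M\}$,*
$$\lg M_K(D)=n\lg\frac{n^2}{e^2D}+o(n),\qquad \lg M_C(D)=n\lg\frac n{2D}+o(n).$$

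*Proof.* Let $B(D)$ be the size of a ball of radius $D$. By [5, Theorem 4], $\lg M(D)=\lg(n!/B(D))+O(\lg n)$. The second claim follows from the bounds in [5, Section V],
$$4^{-D}(2D+1)^n\,n!/n^n\le B_C(D)\le((2D+1)!)^{n/(2D+1)}.$$

For the first, let $\delta=D/n$. The number $B_K(D)$ counts integer vectors with $0\le x_i<i$ and $\sum x_i\le D$, so it is at most $\binom{n+D}{n}\le(e(1+\delta))^n$.

Conversely, fix an integer $L\ge6$, let $h=\lfloor(L-1)\delta\rfloor$, and choose $n_0\in[h,h+L)$ with $L\mid n-n_0$. Leave the first $n_0$ coordinates free, and divide the rest into groups of $L$, each with sum at most $h$. The total is at most $n_0^2+(1-1/L)D\le D$ for large $n$. Since $(L!)^{1/L}\ge e$,
$$B_K(D)\ge n_0!\,(h^L/L!)^{(n-n_0)/L}\ge\big(h/(L!)^{1/L}\big)^n.$$
As $L\to\infty$, we have $(L-1)/(L!)^{1/L}\to e$. ∎

The answers leading to a leaf generate a poset $P$. The rankings that reach the leaf are its linear extensions, whose number is denoted by $e(P)$.

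**Lemma 2.** *The average number of comparisons of an algorithm is at least $\lg n!-\mathbb E\lg e(P)$, where $P$ is the poset of the leaf reached. The output of a leaf can be replaced by a linear extension of $P$ without increasing its distance, in either metric, to any linear extension.*

*Proof.* A leaf has probability $e(P)/n!$, and the average depth is at least the entropy of the leaf. Suppose $i<_Pj$ but the output has $\sigma(i)>\sigma(j)$. For every linear extension $\pi$, exchanging these two values decreases $d_K(\pi,\sigma)$ and does not increase $d_C(\pi,\sigma)$. Repeat until no such pair remains. ∎

When studying a single leaf, we may therefore rename the items so that the output is $\mathrm{Id}$ and $P$ is *naturally labeled*, that is, $i<_Pj$ implies $i<j$.

## III. Algorithms for Both Metrics

We first sort the items into buckets with negligible loss, and then refine the buckets using randomly shifted pivots. For the analysis, we generate $\pi$ as the relative order of independent uniform variables $X_i\in(0,1)$.

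### A. Searching Without Rounding Loss

Binary search among equally likely cells wastes a fraction of a comparison per item unless the number of cells is close to a power of two. Comparing two items before inserting them is a known way to reduce this loss in sorting [7], [10]. We use it to change the length of an item's interval at random, until that length is convenient.

In this subsection, a *test* compares two variables, or compares a variable with a constant threshold. We say that a variable is *located* in an interval if each endpoint is either known initially or established by a threshold test on that variable. Let $\xi=1-1/\sqrt2$.

**Lemma 3.** *Let $X,Y$ be independent and uniform on an interval $I$, and let $L\ge1$. There is a procedure with at most $2L+1$ tests that fails with probability at most $(3/4)^L$. When it succeeds, it locates $X$ and $Y$ in intervals $I'$ and $I''$, its answers are equivalent to $(X,Y)\in I'\times I''$, and it has made exactly*
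$$\lg\frac{|I|}{|I'|}+\lg\frac{|I|}{|I''|}$$
*tests. With probability at least $1/8$ it succeeds with $|I'|=\xi|I|$, and likewise for $I''$.*

*Proof.* Compare the variables, and call the smaller $x$ and the larger $y$. Until we stop, $(x,y)$ is uniform on a trapezoid
$$T(a,c,d)=\{a<x<y,\ c<y<d\},\qquad a\le c<d,$$
where initially $a=c$. Call it *wide* if $c-a\ge(d-c)/2$. This means that the rectangle $(a,c)\times(c,d)$ has at least half its area.

If it is wide, test $x$ against its median $s\le c$. The answer $x<s$ leaves the rectangle $(a,s)\times(c,d)$, and we stop. The other answer leaves $T(s,c,d)$.

If it is not wide, test $y$ against its median $t$. This leaves $T(a,c,t)$ or $T(a,t,d)$. The latter is wide, because $2(t-a)^2=(c-a)^2+(d-a)^2$ gives $t-a\ge(d-a)/\sqrt2$.

From any state we stop within two tests with probability at least $1/4$, which bounds the failure probability. Every test halves the area, which gives the number of tests. Finally, from the initial triangle the answers $y>t$, $x<s$ have probability $1/4$ and leave $y$ an interval of length $\xi|I|$. Each variable plays the role of $y$ with probability $1/2$. ∎

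**Lemma 4.** *For every $\varepsilon>0$ there is an integer $g$ with the following property. For each real $\varphi$, some procedure locates $g$ independent uniform variables on $(0,1)$ in intervals $I_1,\dots,I_g$ so that*
$$\mathbb E\Big[\#\text{tests}+\sum_{i=1}^g\big\lceil\varphi+\lg|I_i|\big\rceil\Big]\le g(\varphi+\varepsilon).\tag{1}$$
*The number of tests is bounded, and the thresholds lie in a finite set, both depending only on $\varepsilon$.*

*Proof.* Let $w(I)=\lceil\varphi+\lg|I|\rceil-\varphi-\lg|I|\in[0,1)$. Initially all variables are active, with interval $(0,1)$. Perform $T$ rounds of the following steps.

1. Retire each active variable whose interval has $w(I)\le\varepsilon/4$.
2. Pair active variables with equal intervals, retiring at most one leftover per interval.
3. Apply Lemma 3 to each pair. On success, update the two intervals. On failure, retire both variables with their old intervals.

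Given the answers, the active variables remain independent and uniform on their intervals. By Lemma 3, the expression inside the expectation in (1) equals $g\varphi+\sum_iw(I_i)$ plus the number of tests in failed runs.

No positive power of $\xi$ is rational, since it differs from its algebraic conjugate. So $\lg\xi$ is irrational. Hence there is $T_0=T_0(\varepsilon)$ such that any length, multiplied by $\xi^j$ for a suitable $0\le j<T_0$, has $w\le\varepsilon/4$. Whatever the past, an active variable therefore retires within $T_0$ rounds with probability at least $8^{-T_0}$.

Choose $T$ so that a variable remains active at the end with probability at most $\varepsilon/4$. Next choose $L$ with $T(2L+3)(3/4)^L\le\varepsilon/4$. Only finitely many intervals can now occur, regardless of $g$ and $\varphi$. So for large $g$ there are at most $\varepsilon g/4$ leftovers in all.

The variables retired in Step 1, the leftovers, the variables still active, and the failed runs each contribute at most $\varepsilon g/4$ in expectation. Here a failed run contributes at most $2L+1$ tests and two values of $w$. ∎

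### B. Sorting into Buckets

We replace the thresholds by items from a sorted sample, in the manner of Floyd and Rivest [6].

**Theorem 5.** *Let $1\ll S\ll n$ be an integer, and fix $\varepsilon>0$. There is a randomized algorithm that always divides the items into an ordered sequence of buckets, each consisting of at most $S$ consecutive ranks. On a uniformly random ranking, it makes at most $n\lg(n/S)+\varepsilon n$ comparisons with probability $1-o(1/n)$.*

*Proof.* It suffices to obtain the error term $O(\varepsilon n)$ for $\varepsilon<1/2$. Mark each item independently with probability $\eta=S^{-1/2}$, and sort the $m$ marked items by binary insertion. Let $h=\lfloor(1-\varepsilon)\sqrt S\rfloor$, and call every $h$-th marked item a *splitter*. Cutting just above each splitter gives $K=\lfloor m/h\rfloor+1$ cells.

Since $\eta n\ge\sqrt n$, Chernoff bounds give the following with probability $1-o(1/n)$. First, $m\sim\eta n$, and so $K\sim n/((1-\varepsilon)S)\to\infty$. Second, for each threshold $t$ of Lemma 4, splitter number $\lfloor tK\rfloor$ has value $t+o(1)$. Condition on marks and marked values with these properties.

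Let $\varphi=\lg((1+2\varepsilon)n/S)$. Divide the unmarked items into groups of $g$, and run Lemma 4 on each group, using splitter $\lfloor tK\rfloor$ in place of $t$. An item that ends with interval $I$ is known to lie in a range of at most $|I|K+1\le2^\varphi|I|$ cells, for large $n$. Binary search finds its cell with at most $\lceil\varphi+\lg|I|\rceil$ further comparisons.

Thus the cost of a group is at most the expression in (1), which differs from $g\varphi$ by a bounded amount. The answers agree with those for the exact thresholds with probability $1-o(1)$, so the expression has mean at most $g(\varphi+2\varepsilon)$. The groups are independent. By Hoeffding's inequality, their total cost is at most $(n-m)\varphi+3\varepsilon n$ with probability $1-o(1/n)$. The fewer than $g$ ungrouped items cost $O(\lg n)$. The marked items cost at most $m(\lg n+1)\le m\varphi+m(\lg S+1)=m\varphi+o(n)$.

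The cells of size at most $S$ become buckets. Each larger cell is sorted completely, into buckets of size one. To bound this last cost, we drop the conditioning. The marks, read in rank order, are independent. So the cell sizes are bounded by independent copies of the waiting time $N$ for $h$ marks, and
$$\Pr(N>s)=\Pr(\mathrm{Bin}(s,\eta)<h)\le e^{-\varepsilon^2\eta s/2}\qquad(s\ge S).$$
Therefore $N^2\mathbf 1\{N>S\}$ has mean and variance $o(1)$. By the second-moment bound, a sum of $n$ independent copies exceeds $\varepsilon n$ with probability $o(1/n)$. ∎

### C. Construction

The next construction shifts the pivots independently for each item. This is the dithering technique of quantization [14], [18].

**Construction 1.** Fix $k=2^r-1$, and let $1\ll S\ll n$. Apply Theorem 5 with $\varepsilon=1/k$. Order each bucket of size at most $S/k^2$ arbitrarily. In each other bucket, of size $s$, proceed as follows.

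1. Take a random sample of $\lceil\gamma s\rceil$ items, and find its $k^2-1$ evenly spaced quantiles by linear-time selection [2]. Here $\gamma=\gamma(k)>0$ is small enough that this costs at most $s/k$ comparisons. The quantiles cut the bucket into *slices* $0,\dots,k^2-1$. Boundary $j$ is the lower boundary of slice $j$.
2. For each item, draw an independent uniform $a\in\{0,\dots,k-1\}$. Search for the item among the $k$ boundaries $a,a+k,\dots,a+(k-1)k$, using at most $r$ comparisons. If it lies in slice $z$, this reveals its *score*, the largest integer at most $z$ that is congruent to $a$ modulo $k$.
3. Order the bucket by score, breaking ties arbitrarily.

**Lemma 6.** *For fixed $k$ and large $n$, Construction 1 makes at most $n\lg(kn/S)+O(n/k)$ comparisons with probability $1-o(1/n)$. Its output $\sigma$ satisfies*
$$\mathbb E\,d_K(\pi,\sigma)\le(1+O(1/k))\frac{nS}{6k}.$$
*If $S\gg\lg n$, then also $d_C(\pi,\sigma)\le(1+O(1/k))\frac S{2k}$ with probability $1-o(1/n)$. The constants in $O(\cdot)$ are absolute.*

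*Proof.* The cost follows from $r=\lg k+O(1/k)$.

Let $u=(1+1/k)S/k^2$. A slice contains at most $\lceil\gamma s\rceil/k^2+1$ sample items. Apply Hoeffding's inequality for sampling without replacement to each run of $\lceil u\rceil$ consecutive items. It shows that all slices of a bucket have size at most $u$, except with probability $e^{-cS}$, where $c=c(k)>0$.

The exceptional buckets add $o(n)$ to $\mathbb E\,d_K$. If $S\gg\lg n$, there are none with probability $1-o(1/n)$. The arbitrarily ordered buckets have at most $u$ items and satisfy the bounds below trivially. In any other bucket, condition on $\pi$ and the sample. An item in slice $z$ has score $z-E$, where the errors $E$ are independent and uniform on $\{0,\dots,k-1\}$.

Fix an item in slice $z$, with error $E$. An item in slice $z+d$, with error $E'$, precedes it in $\sigma$ only if $E'-E\ge d$. Since
$$\sum_{d\ge1}\Pr(E'-E\ge d)=\frac{k^2-1}{6k},$$
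the expected number of higher items that precede it is at most $u(1+k/6)$. This proves the bound on $d_K$.

Every such higher item has $E'\ge d$, where $d\ge0$. The number of items with this property is a sum of at most $ku$ independent indicators, with mean at most $u(k+1)/2$. It exceeds $u(k+3)/2$ with probability at most $e^{-2u/k}$. Similarly, a lower item in slice $z-d$ follows the fixed item only if $E'\le k-1-d$, and the same bound applies. A union bound over the items proves the bound on $d_C$. ∎

To obtain a deterministic algorithm with a fixed budget, we stop and output any ranking when the budget in Lemma 6 is exhausted. This adds $o(n)$ to the average of $d_K$ and $o(1)$ to that of $d_C$. We then fix the random choices so as to minimize the average distortion.

## IV. The Kendall $\tau$-Metric

Near a codeword of an optimal code, rank errors resemble those of the Mallows model, which have a logistic profile in this regime (see [16]). We show that a poset cannot produce this profile. If its items are revealed in the order of their labels, each conditional density is monotone on its support. We first quantify the entropy lost to monotonicity. We then apply the result at large distortion, and deduce the medium case from it.

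### A. Non-asymptotic Results

For $s,t\in[-\frac12,\frac12)$, let
$$q_0(s)=\begin{cases}16/3,&s\le1/4,\\ (1/4-s^2)^{-1},&s>1/4,\end{cases}\qquad b(t)=\int_0^t y\,q_0(y)\,dy.$$
The function $b$ is continuous and integrable, with a logarithmic singularity at $1/2$, and $b(t)\ge8t^2/3$. Integrals without limits are over $(-\frac12,\frac12)$.

**Lemma 7.** *Let $q(s)>0$ be nondecreasing, and let $t(s)\in[-\frac12,\frac12)$ be measurable. With $C=4\sqrt e$,*
$$\int\Big[q(s)\big(\tfrac14-s\,t(s)\big)+b(t(s))-\ln q(s)\Big]ds\ \ge\ 1-\ln C+\int b.\tag{2}$$
*If $q$ is constant, then (2) also holds with $b(t)=3t^2$ and $C=6$.*

*Proof.* Denote the integrand by $\Phi(s,t,q)$. Direct integration gives $\int q_0(s)(\frac14-s^2)\,ds=1$ and
$$\int\ln q_0=\tfrac34\ln\tfrac{16}3-\int_{3/4}^1\ln(u(1-u))\,du=\ln4+\tfrac12.$$
So equality holds in (2) for $q=q_0$ and $t(s)=s$. It remains to show that $\Delta=\Phi(s,t,q)-\Phi(s,s,q_0(s))$ has a nonnegative integral.

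First let $s>1/4$. The minimum of $\Phi$ over $q$ is $1+\ln(\frac14-st)+b(t)$. Its derivative in $t$ is $tq_0(t)-s/(\frac14-st)$. This is negative for $t\le0$. It is negative for $0<t<\frac14$, because
$$\frac s{1/4-st}\ge\frac1{1-t}>\frac{16t}3.$$
For $t\ge\frac14$ it has the sign of $t-s$. The minimum is therefore at $t=s$, $q=q_0(s)$, and $\Delta\ge0$.

Now let $s\le1/4$, and write $q=16\rho/3$. Define
$$\psi(s)=\tfrac1{16}-s^2,\qquad\theta(\rho)=\begin{cases}\frac83(\rho^2-1),&\rho\le3,\\ \frac{64}3+8(\rho-3),&\rho\ge3.\end{cases}$$
We claim that $\Delta\ge\psi(s)\theta(\rho)$. Since $b(t)-\frac{16}3\rho st\ge-\frac83\rho^2s^2$, for $\rho\le3$ we have
$$\Delta-\psi\theta\ge\tfrac43(\rho-1)-\ln\rho-\tfrac16(\rho^2-1).$$
The right side vanishes at $1$ and has derivative $(\rho-1)(3-\rho)/(3\rho)$, so it is nonnegative. For $\rho\ge3$ the claim persists, because $|t|\le\frac12$ gives
$$\frac{\partial}{\partial\rho}(\Delta-\psi\theta)=\tfrac{16}3\big(\tfrac14-st\big)-\tfrac1\rho-8\psi(s)\ge\tfrac12-\tfrac83|s|+8s^2>0.$$

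On $(-\frac12,\frac14)$, the function $\psi$ has integral zero and changes sign once, from negative to positive, at $-\frac14$. Since $\theta(\rho(s))$ is bounded and nondecreasing there,
$$\int_{-1/2}^{1/4}\psi(s)\theta(\rho(s))\,ds=\int_{-1/2}^{1/4}\psi(s)\big[\theta(\rho(s))-\theta(\rho(-\tfrac14))\big]ds\ge0.$$
This proves the first statement.

For the second, write $q=6\rho$. Since $3t^2-6\rho st\ge-3\rho^2s^2$, the left side of (2) is at least $\frac32\rho-\frac14\rho^2-\ln(6\rho)$. On $(0,2]$ this is minimized at $\rho=1$, where it has the required value $\frac54-\ln6$. For $\rho\ge2$ and fixed $t(\cdot)$, the left side increases with $\rho$, as its derivative is at least $6(\frac14-\frac18)-\frac12>0$. ∎

### B. Large Distortion

For a naturally labeled poset $P$, let $\operatorname{inv}(P)$ be the average of $\operatorname{inv}(\pi)$ over its linear extensions, and define
$$F_\lambda(P)=\ln e(P)-\lambda\operatorname{inv}(P).$$
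A set $H$ of items is a *pivot set* if $P$ is generated by relations that each involve an item of $H$.

**Lemma 8.** *Let $\kappa=\lambda n$ range over a fixed compact subset of $(0,\infty)$. Uniformly over naturally labeled posets on $[n]$,*
$$F_\lambda(P)\le n\ln\frac C{e^2\lambda}+o(n),\tag{3}$$
*with $C=4\sqrt e$. If $H$ is a pivot set, then (3) holds with $C=6$ and an additional term $O(|H|)$.*

*Proof.* Let $X$ be uniform on the order polytope [15], the set of $x\in(0,1)^n$ with $x_i<x_j$ whenever $i<_Pj$. This polytope consists of one simplex of volume $1/n!$ for each linear extension. Hence the differential entropy of $X$ is $h(X)=\ln(e(P)/n!)$. Moreover, the relative order $\pi$ of $X$ is a uniform linear extension, and the unordered set of coordinates is distributed as $n$ independent uniform points.

Divide $(0,1)$ into $\ell=\lfloor\sqrt n\rfloor$ equal bins. Let $N_\beta$ count the coordinates in bin $\beta$, and let $R=\sum_\beta|N_\beta/n-1/\ell|$. Then $\mathbb ER\le\sqrt{\ell/n}=o(1)$. For $x\in\beta$, define
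$$v_i(x)=\max\Big\{0,\ 1-\frac\ell n\big(1+\#\{j<i:X_j\in\beta\}\big)\Big\}.$$
This estimates the fraction of the items near $x$ that have labels above $i$, and it depends only on $X_1,\dots,X_{i-1}$. Put
$$G_i=\int_0^{X_i}v_i+\int_{X_i}^1(1-v_i),\qquad b_i=b\big(v_i(X_i)-\tfrac12\big).$$
The definition of $G_i$ is suggested by the formula for Kendall's $\tau$ in terms of the partial derivatives of a copula [13].

For each bin,
$$\int_\beta(1-v_i)\le\frac{1+\#\{j<i:X_j\in\beta\}}n,\qquad\int_\beta v_i\le\Big|\frac{N_\beta}n-\frac1\ell\Big|+\frac{\#\{j>i:X_j\in\beta\}}n.$$
The bin of $X_i$ contributes at most $1/\ell$ to $G_i$. So if $c_i$ counts the inversions involving $i$, then $G_i\le c_i/n+R+\ell/n+1/\ell$. Therefore
$$\sum_i\mathbb EG_i\le\frac2n\operatorname{inv}(P)+o(n).\tag{4}$$

Within bin $\beta$, the values $v_i(X_i)$ are $\max\{0,1-j\ell/n\}$ for $j=1,\dots,N_\beta$. Since $b\ge0$, the terms $b_i$ with $j\le n/\ell$ are bounded by a full Riemann sum, which equals $(n/\ell)(\int b+o(1))$. The sum converges because $b$ is monotone and integrable near its singularity. In all bins together there are at most $nR+\ell$ other terms, each equal to $b(-\frac12)$. Hence
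$$\sum_i\mathbb Eb_i\le n\int b+o(n).\tag{5}$$

Now condition on $X_1,\dots,X_{i-1}$. The earlier coordinates impose only a lower bound $a$ on $X_i$. Every constraint between $x_i$ and a later coordinate has the form $x_i<x_j$, so increasing $x_i$ shrinks the set of possible later coordinates. The conditional density $f$ of $X_i$ is therefore positive and nonincreasing on $(a,1)$, and zero elsewhere.

Let $U$ be its distribution function. Substitute $s=U(x)-\frac12$, and apply Lemma 7 with $q=\kappa/f(x)$ and $t=v_i(x)-\frac12$. The first term in (2) becomes
$$\frac\kappa2\int_a^1\big[v_i(1-U)+(1-v_i)U\big]dx\le\frac\kappa2\,\mathbb E[G_i\mid X_1,\dots,X_{i-1}].$$
The second becomes the conditional mean of $b_i$, and the third becomes $-\ln\kappa-h(f)$. Averaging gives
$$h(X_i\mid X_1,\dots,X_{i-1})\le\frac\kappa2\mathbb EG_i+\mathbb Eb_i-\int b+\ln\frac C{e\kappa}.\tag{6}$$
By (4), (5), and the chain rule, $h(X)\le\lambda\operatorname{inv}(P)+n\ln(C/(e\kappa))+o(n)$. Stirling's formula yields (3).

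If $H$ is a pivot set, condition also on $X_H$. For $i\notin H$, the conditional density is then uniform on an interval, so the second statement of Lemma 7 applies. Sum the resulting version of (6) over $i\notin H$, and use $h(X_H)\le0$, $G_i\ge0$, and $b_i\ge0$. ∎

### C. Medium Distortion

We now let $\lambda\to0$ with $\lambda n\to\infty$. The generating function for inversions is
$$Z_m=\sum_{\pi\in\mathbb S_m}e^{-\lambda\operatorname{inv}(\pi)}=\prod_{j=1}^m\frac{1-e^{-\lambda j}}{1-e^{-\lambda}}.$$
Since $-\sum_{j\ge1}\ln(1-e^{-\lambda j})\le-\int_0^\infty\ln(1-e^{-\lambda y})\,dy<2/\lambda$, we have
$$e^{-2/\lambda}\le(1-e^{-\lambda})^mZ_m\le1.\tag{7}$$

Fix $x>0$, and divide the ranks into $p=\lfloor\lambda n/x\rfloor$ consecutive blocks whose sizes $m_1,\dots,m_p$ differ by at most one. Then $m_j\to\infty$ and $\lambda m_j\to x$. The *pattern* $A$ of a ranking is its assignment of items to blocks. Let $\operatorname{inv}(A)$ count the inversions between different blocks, and let $\pi_j$ be the order within block $j$. Then $\operatorname{inv}(\pi)=\operatorname{inv}(A)+\sum_j\operatorname{inv}(\pi_j)$, and so
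$$\sum_Ae^{-\lambda\operatorname{inv}(A)}=\frac{Z_n}{\prod_jZ_{m_j}}.\tag{8}$$

**Theorem 9.** *For $1/n\ll\lambda\ll1$, inequality (3) holds with $C=4\sqrt e$, uniformly over naturally labeled posets. It holds with $C=6$ for posets with a pivot set of size $o(n)$. In particular, if $\operatorname{inv}(P)\le D$ and $n\ll D\ll n^2$, then*
$$e(P)\le\Big(\Big(\frac4{\sqrt e}+o(1)\Big)\frac Dn\Big)^n.$$

*Proof.* Let $A$ be the pattern of a uniform linear extension. Given $A$, the orders $\pi_j$ are independent uniform linear extensions of the posets $P_j$ induced on the blocks. With $\mathcal H$ denoting entropy in nats,
$$F_\lambda(P)=\mathcal H(A)-\lambda\,\mathbb E\operatorname{inv}(A)+\sum_j\mathbb EF_\lambda(P_j).$$
By Gibbs' inequality, the first two terms total at most the logarithm of (8). By (7), this is at most $2p/\lambda\le2n/x$. Lemma 8 bounds the remaining sum by $n\ln(C/(e^2\lambda))+o(n)$. Since $x$ is arbitrary, (3) follows.

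A chain of generating relations between two items of a block stays in that block. So a pivot set of $P$ restricts to a pivot set of each $P_j$, which proves the second claim. For the last claim, take $\lambda=n/D$. ∎

**Theorem 10.** *For $n\ll D\ll n^2$,*
$$n\lg\frac{n^2}{4\sqrt e\,D}-o(n)\le\bar Q_K(D)\le n\lg\frac{n^2}{6D}+o(n).$$
*The lower bound also holds for the average number of comparisons. It holds with $6$ in place of $4\sqrt e$ for algorithms in which, on every input, some set of $o(n)$ items meets every comparison.*

*Proof.* Take $\lambda=n/D$. By Lemma 2 and Theorem 9, the average number of comparisons, multiplied by $\ln2$, is at least
$$\ln n!-\lambda D-n\ln\frac C{e^2\lambda}-o(n)=n\ln\frac{n^2}{CD}-o(n).$$
For the upper bound, use the deterministic version of Construction 1 with $S=\lfloor(1-c/k)6kD/n\rfloor$, for a sufficiently large absolute constant $c$. By Lemma 6, its average distortion is at most $D$ and its depth is at most $n\lg(n^2/(6D))+O(n/k)$. Let $k\to\infty$. ∎

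By Lemma 1, the price lies asymptotically between $\lg(e^{3/2}/4)=0.1640\ldots$ and $\lg(e^2/6)=0.3004\ldots$. The corresponding distortions differ by the factor $4\sqrt e/6<1.1$.

Worst-case distortion costs strictly more. To prove this, we adapt the leaf-counting method used for selection by Fussenegger and Gabow [8] and by Bent and John [1].

**Theorem 11.** *For $n\ll D\ll n^2$,*
$$\hat Q_K(D)\ge\lg\hat M_K(D)+\frac{3-\sqrt2}4\,n-o(n).$$

*Proof.* Consider an algorithm with depth $Q$ and worst-case distortion at most $D$. Form blocks as above, with $\lambda=n/D$ and $x=\alpha\ln2$, where $\alpha=1+\sqrt2$.

Given a pattern $A$, answer comparisons between blocks according to $A$, and keep both branches of every comparison within a block. Call the remaining leaves *compatible* with $A$. If $t$ denotes the number of within-block comparisons leading to such a leaf, then
$$\sum_{\text{leaves compatible with }A}2^{-t}=1.\tag{9}$$

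Fix a compatible leaf, and measure inversions relative to its output. Its answers are acyclic, since implied comparisons are skipped. Thus each block can be ordered consistently with its internal comparisons, and every choice of such orders gives a ranking that reaches the leaf. Let block $j$ have $t_j$ internal comparisons, and let $d_j$ be the largest number of inversions in a consistent order of it. Then
$$\operatorname{inv}(A)+\sum_jd_j\le D.\tag{10}$$

Consider the graph of internal comparisons of a block of size $m=m_j$. Suppose that it has $am$ isolated vertices, and other components of sizes $c_1,c_2,\dots$. Write $\sum(c_i-2)=gm$, so that $0\le g\le1-a$. Then
$$t_j\ge\sum(c_i-1)=\frac m2(1+g-a),\qquad\sum c_i^2\le g^2m^2+4m.$$
Place the isolated vertices in one group, in reverse output order, and let each other component form a consistently ordered group. Any arrangement of these groups, or its reverse, inverts at least half of the pairs in different groups. Hence
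$$d_j\ge\frac{m^2-\sum c_i^2-a^2m^2}4+\binom{am}2\ge\frac{m^2}4(1-g^2+a^2)-O(m).$$
It follows that
$$\frac1m\Big(t_j+\frac{\lambda d_j}{\ln2}\Big)\ge\frac{1+g-a}2+\frac\alpha4(1-g^2+a^2)-o(1).$$
The main expression is concave in $g$. At $g=1-a$ it equals $1-a+\alpha a/2\ge1$. At $g=0$ its minimum over $a$ is $\frac12+\frac14(\alpha-1/\alpha)=1$. So it is always at least $1$.

Summing over blocks and using (10) gives $2^{-t}\le2^{-n+o(n)}e^{\lambda D-\lambda\operatorname{inv}(A)}$. Now sum (9) over all patterns, and apply (8) at each of the at most $2^Q$ leaves:
$$\frac{n!}{\prod_jm_j!}\le2^{Q-n+o(n)}\,e^n\frac{Z_n}{\prod_jZ_{m_j}}.$$
By (7), $Z_n\le\lambda^{-n}e^{o(n)}$. By Jensen's inequality, $Z_m\ge m!\,e^{-\lambda m^2/4}$. Therefore
$$Q\ge n\lg\frac{n^2}{e^2D}+\Big(1-\frac\alpha4\Big)n-o(n),$$
and Lemma 1 completes the proof. ∎

## V. The Chebyshev Metric

For medium $D$, a Chebyshev ball contains $((2+o(1))D/e)^n$ rankings. We show that a poset whose linear extensions all lie in the ball occupies at most a $2^{-n+o(n)}$ fraction of it. We then match this bound with the algorithms of Section III.

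### A. Bounds

**Lemma 12.** *Suppose all linear extensions of $P$ lie within Chebyshev distance $D$ of one ranking. For every positive integer $m$,*
$$e(P)\le(D+1)^{n/m}\Big(1+\frac Dm\Big)^n(m!)^{n/m}.$$
*In particular, $\lg e(P)\le n\lg(D/e)+O(n\lg D/\sqrt D)$ for $D\ge2$.*

*Proof.* By the exchange argument of Lemma 2, we may assume that $P$ is naturally labeled and that the center is $\mathrm{Id}$. Let $U_i$ be the set of $j<i$ that are incomparable with $i$. Some linear extension puts only the predecessors of $i$ before $i$, giving it rank $i-|U_i|$. Hence $|U_i|\le D$.

For a linear extension and an integer $1\le k<n/m$, let $J_k$ be the set of its $km$ lowest items, and let $i_k$ be the largest label in $J_k$. Since $J_k$ contains all predecessors of $i_k$,
$$[i_k]\setminus U_{i_k}\subseteq J_k\subseteq[i_k].\tag{11}$$
Thus $km\le i_k\le km+D$, and there are at most $(D+1)^{n/m}$ sequences $(i_k)$.

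Fix such a sequence, and let $u_j$ count the indices $k$ with $j\in U_{i_k}$. For all other $k$, (11) determines whether $j\in J_k$. The sets $J_k$ are nested, so the memberships of $j$ are determined by how many of them contain $j$. This number has at most $1+u_j$ possible values. Since $\sum_ju_j\le nD/m$, the inequality of arithmetic and geometric means bounds the number of sequences $(J_k)$ by
$$\prod_j(1+u_j)\le(1+D/m)^n.$$

The sets $J_k$ divide the items into blocks of size at most $m$, which can be ordered internally in at most $(m!)^{n/m}$ ways. This proves the first bound. For the second, take $m=\lceil\sqrt D\rceil$ and apply Stirling's formula. ∎

### B. The Number of Comparisons

**Theorem 13.** *For $1\ll D\ll n$,*
$$\hat Q_C(D)\ge Q_C^*(D)=n\lg\frac nD+o(n)=\lg\hat M_C(D)+n+o(n).$$
*For $\lg n\ll D\ll n$,*
$$\bar Q_C(D)=n\lg\frac n{2D}+o(n)=\lg\bar M_C(D)+o(n).$$

*Proof.* Lemmas 2 and 12 give $Q_C^*(D)\ge n\lg(n/D)-o(n)$. Conversely, apply Theorem 5 with $S=D+1$, and order each bucket arbitrarily. The distortion is always at most $D$. The exceptional event adds $n^2\cdot o(1/n)=o(n)$ to the expected cost. Fixing the random choices and letting $\varepsilon\to0$ gives the matching upper bound.

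For average distortion, the lower bound is $\bar Q_C\ge\lg\bar M_C$. For the upper bound, use the deterministic version of Construction 1 with $S=\lfloor(1-c/k)2kD\rfloor$, for a sufficiently large absolute constant $c$. By Lemma 6, its average distortion is at most $D$ and its depth is at most $n\lg(n/(2D))+O(n/k)$. Let $k\to\infty$. The expressions in terms of $M_C$ follow from Lemma 1. ∎

In this regime, the covering code of [5, Construction 1] has rate $\lg(n/D)+o(1)$, one bit per item above the optimum. Theorem 13 shows that this rate is the optimal average number of comparisons per item when the distortion must be guaranteed.
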